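# One Maximum Suffices: A Short Proof of the Localized Guarantee for TRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that reuses frozen policies under a new risk specification needs a bound on what the reuse costs. For the TRAM composition rule, Chehade, Bedi, Chakraborty, Zhang, and Zhu bound the risk-adjusted loss by a localized reward mismatch plus $4Lc$, where $L$ is the Lipschitz constant of the risk and $c$ is its weight. We give a short, self-contained proof under the same hypotheses. It takes the largest amount by which a source score exceeds the value of the deployed policy, and evaluates a one-step identity where that maximum is attained. It needs no score normalization, Bellman operator, fixed-point iteration, or policy improvement theorem. For discount factor $\gamma$, the proof gives the constant $2(1+\gamma)$ in place of $4$, and a three-state example shows that this constant is optimal.

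## 1 Introduction

A library of trained policies often has to serve a task whose reward and hazards were unknown during training. TRAM [1] handles this without retraining. It scores each source policy by its target value minus a fixed risk penalty, and takes the top-scoring action in every state. The main theorem of [1], Theorem 4.1, compares the resulting policy with a risk-neutral target optimum. It shows that the cost of the penalties does not grow with the horizon, although they influence every decision.

**Why the existing proof takes several stages.** The core of the argument in [1] is an improvement lemma with four steps. It shifts the scores to make all penalties nonnegative, and forms their upper envelope. It then compares three Bellman operators to show that a backup does not decrease this envelope. Finally, it iterates the backup and passes to the limit by contraction.

**Proposed approach.** We replace all four steps by an estimate of one number: the largest excess of a score over the value actually obtained. The maximum ranges over sources as well as states and actions. At a maximizer, the same source's penalty appears on both sides of a one-step inequality, which therefore reads $z\le\gamma z$. The conclusion $z\le0$ is all that is needed. The complete proof is in Appendix A.1.

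**Contributions.** **Proof:** we prove the localized guarantee at full strength, directly from the definitions and without auxiliary lemmas. **Extensions:** the same argument gives the reward-only, successor-feature, and score-error bounds of [1]. **Sharpness:** we show that the coefficient of $Lc$ produced by the proof is optimal for every $\gamma\in(0,1)$.

## 2 Related Work

**Improvement over several policies.** Barreto et al. [2] introduced generalized policy improvement (GPI), which is TRAM with $c=0$, and derived transfer bounds for successor features. Later work covers rewards outside the feature span [3], entropic utilities [4], and changes of dynamics [5]. For related finite-horizon rules, Cheng et al. [6] show that the maximum of the source values is an improvable baseline and then apply the performance difference lemma. That route replaces iteration by telescoping, but it still begins by proving an inequality for the envelope.

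**Worst-state arguments.** Examining the state where an error is largest, and bounding that error in terms of $\gamma$ times itself, is a classical device in discounted dynamic programming. Singh and Yee [7] use it to bound the loss of a policy that is greedy for an approximate value function. We borrow this device.

**Positioning of this note.** The rule and the theorem are due to Chehade et al. [1], whose proof is the only earlier one we know. We keep two of their elementary observations and reprove each in a sentence: the comparison of a source with the target optimum (their Lemmas B.1 and B.3), and the bound $2L$ on risk differences (Lemmas B.4 and B.5). The simplification concerns the remaining step, their Lemma B.7. Using a worst-state argument only in place of their iteration would leave the shift and the envelope inequality. Maximizing over the source index at the same time removes those too.

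**Table 1: How the two proofs compare the deployed policy with a source.**

| Ingredient | Chehade et al. [1] | This note |
|---|---|---|
| Normalization | shift by the least source risk | none |
| Auxiliary object | envelope function | one real number |
| Use of the dynamics | monotone Bellman operators for the source, the deployed policy, and optimality | one first-step identity |
| Final step | iteration and contraction limit | $z\le\gamma z$ implies $z\le0$ |

## 3 Problem Formulation

### 3.1 Transfer Setting

**Tasks and policies.** Fix finite state and action sets, a transition kernel $p$, a discount $\gamma\in[0,1)$, and an initial distribution $\mu_0$. The target task $T$ and the source tasks $1,\dots,n$, with $n\ge1$, differ only in their expected one-step rewards $r_T,r_1,\dots,r_n$. For a stationary, possibly randomized policy $\pi$ and a task $i$, write

$$
Q_i^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r_i(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big].
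$$

The policy $\pi^*$ is optimal for $r_T$ from every state, and each source policy $\pi_j$ is optimal for $r_j$ from every state. In particular, $Q_j^{\pi_j}\ge Q_j^{\pi^*}$. If the library has been screened, the indices refer to the sources that remain.

**Risks and scores.** The occupancy of $\pi$ is the probability vector

$$
d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,\ a_t=a),\qquad s_0\sim\mu_0.
$$

Given a risk functional $\rho$ and a weight $c\ge0$, put $\rho_j=\rho(d^{\pi_j})$ and $\widetilde Q_T^\pi=Q_T^\pi-c\rho(d^\pi)$. TRAM deploys a policy $\pi_T$ defined by

$$
S_j(s,a)=Q_T^{\pi_j}(s,a)-c\rho_j,\qquad \pi_T(s)\in\arg\max_a\max_j S_j(s,a). \tag{3.1}
$$

**Localized mismatch.** Reward differences are measured along trajectories:

$$
\Delta_\pi^{(T,j)}(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\,|r_T(s_t,a_t)-r_j(s_t,a_t)|\,\Big|\,s_0=s,\ a_0=a\Big],
$$

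$$
C_j=\Delta_{\pi^*}^{(T,j)}+\Delta_{\pi_j}^{(T,j)}.
$$

### 3.2 Why the Penalties Need an Argument

**Obstacle 1: Treating penalties as errors loses a horizon factor.** After centering, the penalties of an $L$-Lipschitz risk have magnitude at most $Lc$. Viewing them as value errors in approximate GPI [2, Theorem 1] gives a reward loss of $2Lc/(1-\gamma)$, which is too large for the theorem.

**Obstacle 2: A backup can lower a score.** One target Bellman backup under $\pi_j$ sends $S_j$ to $S_j+(1-\gamma)c\rho_j$, and $\rho_j$ may be negative. This is why the monotone argument starts with a shift. The argument below never uses the sign of a risk.

## 4 The Localized Guarantee via a Single Maximum

### 4.1 Why the Penalties Do Not Accumulate

> **Theorem 4.1 (Localized guarantee).** Let $\rho$ be finite and $L$-Lipschitz in $\ell_1$ on a set containing $d^{\pi_1},\dots,d^{\pi_n}$, $d^{\pi^*}$, and $d^{\pi_T}$. For every $(s,a)$,
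> $$
> \widetilde Q_T^{\pi^*}(s,a)-\widetilde Q_T^{\pi_T}(s,a)\le\min_j C_j(s,a)+2(1+\gamma)Lc.
> $$

Since $2(1+\gamma)\le4$, this contains Theorem 4.1 of [1].

> **Corollary 4.2 (Reward loss).** With the same hypotheses, at every $(s,a)$,
> $$
> Q_T^{\pi^*}-Q_T^{\pi_T}\le\min_j\big\{C_j+\gamma c(\rho_j-\min_i\rho_i)\big\}\le\min_jC_j+2\gamma Lc.
> $$

**Proof mechanism and scope.** Let $m$ be the largest excess of any score over the deployed value at the same state. By this definition, source $j$ is ahead of the deployed policy by at most $m+c\rho_j$ at every state. After a common first action, it is ahead by at most $\gamma(m+c\rho_j)$. But $m$ is attained, for some source $k$, at an action that TRAM itself takes. Hence $m+c\rho_k\le\gamma(m+c\rho_k)$, and every source's lead is bounded by a difference of two penalties.

Appendix A.1 gives the full proof. The extra factor $\gamma$ is a by-product, and could also be obtained from Lemma B.7 of [1] with one more backup.

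### 4.2 Successor Features and Inexact Scores

> **Corollary 4.3 (Linear rewards).** Suppose also that task $i$ has transition reward $\phi(s,a,s')^\top w_i$, with $\|\phi(s,a,s')\|_2\le\phi_{\max}$. Then
> $$
> \widetilde Q_T^{\pi^*}-\widetilde Q_T^{\pi_T}\le\frac{2\phi_{\max}}{1-\gamma}\min_j\|w_T-w_j\|_2+2(1+\gamma)Lc.
> $$

> **Proposition 4.4 (Nearly greedy deployment).** Let $\varepsilon\ge0$. Replace $\pi_T$, in both hypotheses and conclusions, by a stationary, possibly randomized policy $\widehat\pi$ that at each state $s$ uses only actions $a$ with
> $$
> \max_jS_j(s,a)\ge\max_{j,b}S_j(s,b)-\varepsilon.
> $$
> Then the preceding bounds hold with $\gamma\varepsilon/(1-\gamma)$ added.

The case $\varepsilon=0$ covers random tie-breaking. A policy that is greedy for scores with uniform error $\eta$ satisfies the condition with $\varepsilon=2\eta$. This recovers the term $2\gamma\eta/(1-\gamma)$ of [1, Proposition B.14]. Both statements are proved in Appendix A.2.

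### 4.3 Why the Constants Cannot Be Lowered

> **Proposition 4.5 (Sharpness).** For any $\gamma\in(0,1)$ and $L,c>0$, there are instances with three states, two actions, and two sources, and a pair $(s,a)$ with $\min_jC_j(s,a)=0$, at which the reward loss is arbitrarily close to $2\gamma Lc$ and the risk-adjusted loss is arbitrarily close to $2(1+\gamma)Lc$.

In particular, the constant $4$ in [1] is the best one that does not depend on $\gamma$. Appendix A.3 gives the construction.

## 5 Conclusion

The localized guarantee for TRAM follows from one first-step identity, read at the point where the scores most overstate the deployed value, together with a triangle inequality for rewards and one for occupancies. The resulting penalty constant is optimal. **Limitations.** As in [1], the comparator is risk-neutral, and no hard risk constraint is certified. We do not revisit that paper's separate source-hull results, which are independent of the localized guarantee.

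## Appendix A: Proofs

### A.1 The Localized Bounds

*Proof of Theorem 4.1 and Corollary 4.2.* Put

$$
V(s)=Q_T^{\pi_T}(s,\pi_T(s)),\qquad m=\max_{j,s,a}\{S_j(s,a)-V(s)\}.
$$

Two policies started from $(s,a)$ have the same expected first reward. So for all $j,s,a$, with $s'\sim p(\cdot\mid s,a)$ and $a'\sim\pi_j(\cdot\mid s')$,

$$
Q_T^{\pi_j}(s,a)-Q_T^{\pi_T}(s,a)=\gamma\,\mathbb E\big[Q_T^{\pi_j}(s',a')-V(s')\big]\le\gamma(m+c\rho_j). \tag{A.1}
$$

Since $\pi_T$ takes a top-scoring action, $m$ is attained at a triple of the form $(k,x,\pi_T(x))$. At that triple, (A.1) reads $m+c\rho_k\le\gamma(m+c\rho_k)$. Hence $m\le-c\rho_k$.

Replacing $r_T$ by $r_j$ changes the action value of any policy $\pi$ by at most $\Delta_\pi^{(T,j)}$, by the triangle inequality. As $\pi_j$ is optimal for $r_j$,

$$
Q_T^{\pi^*}-Q_T^{\pi_j}\le Q_j^{\pi^*}-Q_j^{\pi_j}+C_j\le C_j. \tag{A.2}
$$

Adding (A.1) and (A.2) gives, for every $j$,

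$$
Q_T^{\pi^*}-Q_T^{\pi_T}\le C_j+\gamma c(\rho_j-\rho_k). \tag{A.3}
$$

Probability vectors are at $\ell_1$ distance at most $2$, so any two of the risks in the hypothesis differ by at most $2L$. Thus (A.3) gives the corollary, and adding $c\rho(d^{\pi_T})-c\rho(d^{\pi^*})\le2Lc$ gives the theorem. ∎

### A.2 Linear Rewards and Nearly Greedy Policies

*Proof of Corollary 4.3.* Cauchy–Schwarz gives $|r_T-r_j|\le\phi_{\max}\|w_T-w_j\|_2$ everywhere. Summing the two geometric series in $C_j$ gives $C_j\le2\phi_{\max}\|w_T-w_j\|_2/(1-\gamma)$. Substitute this in Theorem 4.1. ∎

*Proof of Proposition 4.4.* Define $m$ as above, now with $V(s)=\sum_a\widehat\pi(a\mid s)Q_T^{\widehat\pi}(s,a)$. Then (A.1) holds for $\widehat\pi$.

Let $x$ be a state at which $m$ is attained. Since $V(x)$ is an average, some action $a$ used by $\widehat\pi$ at $x$ has $Q_T^{\widehat\pi}(x,a)\le V(x)$. A source $k$ maximizing $S_k(x,a)$ then satisfies $S_k(x,a)-Q_T^{\widehat\pi}(x,a)\ge m-\varepsilon$. Hence (A.1) at $(k,x,a)$ yields

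$$
m+c\rho_k-\varepsilon\le\gamma(m+c\rho_k),
$$

so $m\le-c\rho_k+\varepsilon/(1-\gamma)$. This adds $\gamma\varepsilon/(1-\gamma)$ to (A.3), and the remaining steps are unchanged. ∎

### A.3 The Three-State Example

*Proof of Proposition 4.5.* Set $K=2Lc$ and $h=(1-\gamma)K/\gamma$, and take $0<\beta<\gamma(1-\gamma)K$. Note that $\beta<h$.

**Environment.** The states are $1,2,3$, and the initial state is $1$. The action $\mathsf{stay}$ keeps the state, and $\mathsf{go}$ moves from $s$ to $\min(s+1,3)$. The only nonzero target rewards are

$$
r_T(1,\mathsf{stay})=r_T(2,\mathsf{stay})=\beta,\qquad r_T(3,\mathsf{go})=h.
$$

Let $\rho(d)=2L\,d(1,\mathsf{stay})$. This is $L$-Lipschitz on probability vectors, because two such vectors differ in any one coordinate by at most half their $\ell_1$ distance.

**Target optimum.** Always choosing $\mathsf{go}$ gives state values $(\gamma K,\ K,\ K/\gamma)$. Choosing $\mathsf{stay}$ once beforehand gives the strictly smaller values $(\beta+\gamma^2K,\ \beta+\gamma K,\ K)$. The first vector therefore solves the Bellman optimality equation. So $\pi^*$ always chooses $\mathsf{go}$, and $\rho(d^{\pi^*})=0$.

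**Sources.** Let $\pi_1=(\mathsf{stay},\mathsf{go},\mathsf{go})$, and let $r_1$ equal $r_T$ except that $r_1(1,\mathsf{stay})=h$. From state $1$, this policy collects the largest possible reward at every step. On the closed set $\{2,3\}$, it agrees with $\pi^*$ and $r_1=r_T$. It is therefore optimal for $r_1$ from every state.

Let $\pi_2=(\mathsf{go},\mathsf{go},\mathsf{stay})$, which is optimal for $r_2(s,a)=\mathbf 1\{a=\pi_2(s)\}$. The two penalties are $c\rho_1=K$ and $c\rho_2=0$.

**Deployment.** At states $1$ and $2$, every target action value is at most $K$, so $S_1\le0$ there. The policy $\pi_2$ collects no target reward from any state, so $S_2=r_T$. Thus TRAM strictly prefers $\mathsf{stay}$ at states $1$ and $2$, and $c\rho(d^{\pi_T})=K$.

**Losses.** A trajectory starting with $(1,\mathsf{go})$ never visits $(1,\mathsf{stay})$, so $C_1(1,\mathsf{go})=0$. At this pair,

$$
Q_T^{\pi^*}-Q_T^{\pi_T}=\gamma K-\frac{\gamma\beta}{1-\gamma},\qquad
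\widetilde Q_T^{\pi^*}-\widetilde Q_T^{\pi_T}=(1+\gamma)K-\frac{\gamma\beta}{1-\gamma}.
$$

Letting $\beta\downarrow0$ proves the claim. ∎
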